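# Agreement without Convergence in Distributed Learning with Infinitely Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who combine geometric averaging with Bayes' rule concentrate their beliefs on the hypotheses that best fit their data. We ask whether they come to agree with one another when the best hypothesis is not unique. For an arbitrary hypothesis set and prior, we give a non-asymptotic bound on their mean-square disagreement. For finite signal alphabets, and more generally for bounded exponential families, we characterize almost sure agreement under polynomial regularity conditions. It holds if and only if the convex hull of the best hypotheses, in natural parameters, has no exposed face of dimension one or two. Thus finitely many tied hypotheses always cause recurring disagreement. With a continuum of them, the agents can agree while their common belief never converges.

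## I. Introduction

A sensor network without a fusion center can act in a coordinated way only if its nodes hold nearly the same opinion. This remains true when their model is wrong, for instance when they search for a source that is not there. Many hypotheses may then explain the data equally well, and agreement no longer follows from learning.

Non-Bayesian learning over networks goes back to Jadbabaie et al. [2]. For geometric averaging over finitely many hypotheses, convergence rates were obtained in [3]–[5]. Nedić, Olshevsky and Uribe [1] passed to countable sets and continua; see also [6]. They state agreement as the goal of the network and assume, for simplicity, a unique correct hypothesis. Wu and Uribe [7] prove consistency and Bernstein–von Mises theorems under misspecification, assuming a unique best hypothesis. Ties are allowed in [5], [8], where the beliefs are shown to vanish outside the optimal set. That conclusion does not compare the beliefs of two agents inside the set.

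For a single Bayesian, Berk [9] observed that the posterior can oscillate forever between two tied hypotheses. Related results appear in [10], [11]. Mildner [12] proves contraction of Gibbs posteriors in great generality and singles out their behavior on multiple minimizers as a difficulty. We know of no earlier criterion for agreement in the presence of ties.

*We make three contributions.* First, we bound the mean-square disagreement for any hypothesis set and any prior. Second, and mainly, we give a necessary and sufficient condition for almost sure agreement. It involves only the faces of a convex set and does not depend on the graph. Third, we show that agreement without convergence occurs, and that it requires the optimal set to be simply connected and to contain a two-dimensional sphere.

Section II sets up the problem and Section III recalls the algorithm. Section IV treats agreement in mean square, and Section V treats almost sure agreement. Section VI concludes.

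**Notation.** Agents are indexed by $i,j$ and time by $k,t$. We write $\|\pi-\pi'\|=\sup_B|\pi(B)-\pi'(B)|$ and $\pi(g)=\int g\,d\pi$. The Euclidean norm is $|\cdot|$, and $B(y,r)$ is a closed ball. Positive constants $c,C$ may change from line to line and never depend on time.

## II. Problem Formulation

As an example, suppose that $n$ sensors seek the direction $v\in\mathbb S^{q-1}\subset\mathbb R^q$ of a distant source. Each records unit vectors $s$, which it models by a density proportional to $e^{\langle v,s\rangle}$. If there is no source, the records are uniform and all directions fit equally well. We will see that the sensors disagree infinitely often in the plane, but come to agree in three-dimensional space.

In general, agent $i$ observes $S_k^i$ at time $k$. The observations are independent across agents and times, and $S_k^i$ has a positive density $f^i$ with respect to a probability measure $\lambda^i$. Agent $i$ uses jointly measurable densities $\ell^i(\cdot|\theta)$, $\theta\in\Theta$. The network seeks to solve

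$$
\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^n D_{KL}\big(f^i\,\|\,\ell^i(\cdot|\theta)\big).
$$

The set of minimizers is $\Theta^*$. The minimum need not be zero, and $\Theta^*$ need not be a single point.

**Assumption 1.** There is $\alpha\in(0,1)$ such that $\alpha\le \ell^i(s|\theta)/f^i(s)\le1/\alpha$ for all $i,s,\theta$.

For finite alphabets and positive $f^i$, this amounts to the lower bound on the likelihoods used in [1].

**Assumption 2.** There are $n\ge2$ agents. The weight matrix $A=(a_{ij})$ is doubly stochastic with positive diagonal, and its positive off-diagonal entries correspond to the edges of a connected graph.

The powers of $A$ then converge geometrically, so

$$
\tau=\max_i\sum_{t\ge0}\sum_{j=1}^n\Big|[A^t]_{ij}-\frac1n\Big|<\infty .
$$

Explicit bounds on $\tau$ are given in [3] and [1, Lemma 1].

## III. Distributed Learning Algorithm

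The agents start from a common prior $\mu_0$ and use the rule of [1]:

$$
\frac{d\mu_k^i}{d\mu_0}(\theta)\;\propto\;\ell^i(S_k^i|\theta)\prod_{j=1}^n\Big(\frac{d\mu_{k-1}^j}{d\mu_0}(\theta)\Big)^{a_{ij}} .
$$

Their *disagreement* at time $k$ is

$$
\Delta_k=\max_{i,j}\|\mu_k^i-\mu_k^j\| .
$$

Put $u^j(s,\theta)=\log(\ell^j(s|\theta)/f^j(s))$ and $u_{tj}=u^j(S_t^j,\cdot)$. For $w\in[0,1]^{k\times n}$, define the probability measure

$$
\mu[w]\propto\exp\Big(\sum_{t\le k}\sum_j w_{tj}u_{tj}\Big)\mu_0 .
$$

By induction, $\mu_k^i=\mu[w]$ with $w_{tj}=[A^{k-t}]_{ij}$. We write $\bar\mu_k$ for the measure with all weights equal to $1/n$.

We use two elementary facts. First, if $\pi\ge c\pi'$, then $\operatorname{Var}_\pi\ge c\operatorname{Var}_{\pi'}$. Second, if $g$ is bounded and $\pi_\sigma\propto e^{\sigma g}\pi_0$, then differentiating the density gives

$$
\frac{d}{d\sigma}\pi_\sigma(g)=\operatorname{Var}_{\pi_\sigma}(g),\qquad
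\|\pi_1-\pi_0\|\le\frac12\int_0^1\pi_\sigma\big(|g-\pi_\sigma(g)|\big)\,d\sigma. \tag{1}
$$

### A. Connection with Algorithmic Stability

Let $\bar u^j(\theta)=\mathbb E\,u^j(S_1^j,\theta)$ and

$$
\mathcal R_k=\max_j\mathbb E\sup_{\theta\in\Theta}\Big|\frac1k\sum_{t\le k}u_{tj}(\theta)-\bar u^j(\theta)\Big|,
$$

with outer expectation if necessary. The next proposition shows that a belief that is sensitive to single observations must overfit, and $\mathcal R_k$ limits how much it can. The replacement argument comes from stability theory [13]. The link between overfitting and posterior variance also underlies Watanabe's information criterion [14].

**Proposition 1.** Under Assumption 1, for every deterministic $w\in[0,1]^{k\times n}$ and all $t,j$,

$$
\mathbb E\operatorname{Var}_{\mu[w]}(u_{tj})\le\frac{k\,\mathcal R_k}{\alpha^9\sum_{t'\le k}w_{t'j}} .
$$

*Proof.* Fix $j$, and for $\theta,\theta'\in\Theta$ let $\zeta=u^j(\cdot,\theta)-u^j(\cdot,\theta')$. The mean of $\zeta$ is nonnegative under $\ell^j(\cdot|\theta)$ and nonpositive under $\ell^j(\cdot|\theta')$. Both densities have $\chi^2$-divergence at most $1/\alpha-1$ from $f^j$. By Cauchy–Schwarz, both means lie within $((1/\alpha-1)\operatorname{Var}_{f^j}\zeta)^{1/2}$ of $\mathbb E_{f^j}\zeta$. Hence so does $0$, and

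$$
\operatorname{Var}_{f^j}\zeta\ge\alpha\,\mathbb E_{f^j}\zeta^2. \tag{2}
$$

Define

$$
Q(\pi)=\mathbb E_{S\sim f^j}\operatorname{Var}_\pi\big(u^j(S,\cdot)\big)=\frac12\iint\mathbb E_{f^j}\zeta^2\,d\pi(\theta)\,d\pi(\theta').
$$

Now fix $t$. Let $u'$ be an independent copy of $u_{tj}$, and set $g=u'-u_{tj}$ and $\pi_\sigma\propto e^{\sigma g}\mu[w]$. Let $\pi^-$ be obtained from $\mu[w]$ by setting the weight $w_{tj}$ to zero. For $0\le\sigma\le w_{tj}$, we have $\alpha^2\pi^-\le\pi_\sigma\le\alpha^{-2}\pi^-$.

Exchanging $u'$ and $u_{tj}$ exchanges $\pi_0$ and $\pi_{w_{tj}}$ and changes the sign of $g$. Therefore, by (1),

$$
\mathbb E\,\mu[w](u_{tj}-\bar u^j)=-\mathbb E\,\pi_0(g)=\frac12\,\mathbb E\int_0^{w_{tj}}\operatorname{Var}_{\pi_\sigma}(g)\,d\sigma\ge\frac{\alpha^2w_{tj}}2\,\mathbb E\operatorname{Var}_{\pi^-}(g).
$$

Since $\pi^-$ is independent of $g$, inequality (2) gives

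$$
\mathbb E\operatorname{Var}_{\pi^-}(g)\ge2\alpha\,\mathbb EQ(\pi^-)\ge2\alpha^3\,\mathbb EQ(\mu[w]).
$$

Summing over $t$ yields $k\mathcal R_k\ge\alpha^5\,\mathbb EQ(\mu[w])\sum_tw_{tj}$. Finally, $\mathbb E\operatorname{Var}_{\mu[w]}(u_{tj})\le\alpha^{-2}\mathbb EQ(\pi^-)\le\alpha^{-4}\mathbb EQ(\mu[w])$. ∎

## IV. Arbitrary Hypothesis Set

Our first result places no condition on the prior or on $\Theta^*$.

**Theorem 1.** Let Assumptions 1 and 2 hold. For all agents $i,i'$ and all $k\ge2n\tau$,

$$
\mathbb E\|\mu_k^i-\mu_k^{i'}\|^2\le 2n\tau^2\alpha^{-9}\,\mathcal R_k .
$$

For alphabets with at most $N$ symbols, $\mathcal R_k\le\log(1/\alpha)\sqrt{N/k}$. Hence $\mathbb E\Delta_k=O(k^{-1/4})$, whatever the hypothesis set. The same order holds for the exponential families of Section V, where we show that it is attained.

*Proof of Theorem 1.* Put $\delta_{tj}=[A^{k-t}]_{ij}-1/n$ and $w^\sigma_{tj}=1/n+\sigma\delta_{tj}$ for $\sigma\in[0,1]$. These weights lie in $[0,1]$, and $\sum_tw_{tj}^\sigma\ge k/n-\tau\ge k/(2n)$. By (1),

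$$
\|\mu_k^i-\bar\mu_k\|\le\frac12\int_0^1\sum_{t,j}|\delta_{tj}|\operatorname{Var}_{\mu[w^\sigma]}(u_{tj})^{1/2}\,d\sigma .
$$

By Minkowski's inequality and Proposition 1, the right side has $L^2$ norm at most $\frac\tau2(2n\alpha^{-9}\mathcal R_k)^{1/2}$. The same bound holds for $i'$, and the triangle inequality finishes the proof. ∎

## V. Finite-Dimensional Hypothesis Set

Theorem 1 shows that large disagreements become rare. We now determine when they stop altogether.

**Assumption 3.** The set $\Theta$ is a compact subset of $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$. For $\theta=(\theta^1,\dots,\theta^n)$,

$$
\ell^j(s|\theta)=\exp\big(\langle\theta^j,\phi^j(s)\rangle-\psi^j(\theta^j)\big).
$$

Here $\psi^j$ is the log-normalizer, and $\phi^j$ is bounded and not $\lambda^j$-almost everywhere confined to an affine hyperplane.

For finite alphabets this is only a choice of coordinates. Take $\phi^j$ to be the indicators of all symbols but one, identify each hypothesis with its vector of log-odds, and pass to the closure. This identification does not change $\Delta_k$.

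Under Assumption 3, the function $\gamma=F-\min_\Theta F$ extends to a real-analytic, strictly convex function on $\mathbb R^d$.

**Assumption 4.** There are $c>0$ and $\beta\ge1$ such that:

(a) $\mu_0(B(a,r))\ge cr^\beta$ for all $a\in\Theta^*$ and $0<r\le1$;

(b) $\gamma(\theta)\ge c\operatorname{dist}(\theta,\Theta^*)^\beta$ for all $\theta\in\Theta$.

This holds for a finite set with a positive prior. By the Łojasiewicz inequality, it also holds for a compact real-analytic submanifold with a prior density bounded below.

**Definition 1.** Let $K=\operatorname{conv}\Theta^*$ and $h(y)=\max_{a\in K}\langle y,a\rangle$. The *exposed faces* of $K$ are the sets

$$
\partial h(y)=\{a\in K:\langle y,a\rangle=h(y)\},\qquad y\in\mathbb R^d .
$$

They include $K=\partial h(0)$ itself.

The following theorem is our main result.

**Theorem 2.** Let Assumptions 1–4 hold.

(a) If no exposed face of $K$ has dimension one or two, then $\Delta_k\to0$ almost surely.

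(b) If $K$ has an exposed face of dimension $m\in\{1,2\}$, there is $\epsilon>0$ such that, almost surely, $\Delta_k\ge\epsilon$ infinitely often. Moreover, $\mathbb P(\Delta_k\ge\epsilon)\ge ck^{-m/2}$ for large $k$.

(c) In both cases, almost surely, for every $a\in\Theta^*$ there is a sequence of times along which all beliefs converge weakly to the point mass at $a$.

Part (c) is a version of the oscillation in [9], [10]. It shows that the beliefs cannot converge unless $\Theta^*$ is a point. Agreement is weaker than convergence, but it restricts the topology of $\Theta^*$.

**Corollary 1.** In case (a), $\Theta^*$ is path connected and simply connected. It is either a point or contains a homeomorphic copy of $\mathbb S^2$. Consequently, if $\Theta^*$ is countable or $\Theta$ is homeomorphic to a subset of $\mathbb R^2$, the agents agree almost surely if and only if the best hypothesis is unique.

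In the following examples, the observations and the prior are uniform.

1. *Finding a direction.* In the example of Section II, $\Theta^*=\Theta$ and $K$ is a $q$-dimensional ball. The agents agree almost surely if and only if $q\ge3$.

2. *Finding an axis.* Let $\ell^j(s|v)\propto\exp(|v^*s|^2)$ for unit vectors in $\mathbb R^q$ or $\mathbb C^q$, with $q\ge2$. Then $K$ is affinely equivalent to the set of positive semidefinite matrices of trace one. Its exposed faces have dimensions $r(r+1)/2-1$ in the real case and $r^2-1$ in the complex case, for $1\le r\le q$. For every $q$, almost sure agreement fails over $\mathbb R$ and holds over $\mathbb C$.

3. *A Kullback–Leibler band.* Each agent tosses a fair coin, with $\ell^j(s|\theta)\propto e^{\theta^js}$ for $s=\pm1$. Let $\Theta=\{r\le F\le2r\}$ with $r>0$. Then $K=\{F\le r\}$ is strictly convex and $n$-dimensional. Two agents disagree infinitely often, while three or more come to agree.

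For the proof, note that $\gamma$ vanishes on $\Theta^*$. By strict convexity, it is negative at every non-extreme point of $K$. Hence

$$
K\cap\Theta=\Theta^*=\{\text{extreme points of }K\}. \tag{3}
$$

Let

$$
Y_k=\frac1n\sum_{t\le k}\big(\phi^j(S_t^j)-\mathbb E\phi^j(S_t^j)\big)_{j=1}^n .
$$

This is a centered random walk in $\mathbb R^d$ with bounded steps and nonsingular covariance. Define the probability measures

$$
\nu_{k,y}(d\theta)=\exp\big(\langle y,\theta\rangle-k\gamma(\theta)-\Lambda_k(y)\big)\mu_0(d\theta).
$$

The normalizer $\Lambda_k$ is convex, $\nabla\Lambda_k(y)$ is the mean of $\nu_{k,y}$, and $\bar\mu_k=\nu_{k,Y_k}$.

**Definition 2.** The *spread* of $\pi$ is $W(\pi)=\iint|\theta-\theta'|\,d\pi\,d\pi$, and $W_k=W(\bar\mu_k)$. The sets of *near maximizers* and *near ties* are

$$
\Theta^*(y,r)=\{a\in\Theta^*:\langle y,a\rangle\ge h(y)-r\},\qquad
N_\epsilon(r)=\{y:\operatorname{diam}\Theta^*(y,r)\ge\epsilon\}.
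$$

We will show that disagreement is comparable to spread, and that a large spread requires $Y_k$ to be a near tie. A face of dimension $m$ produces ties of codimension $m$. As in Pólya's theorem, the walk keeps returning to them when $m\le2$. The harder direction is to control near ties when $K$ has no such face, since no smoothness of $\Theta^*$ is assumed.

Let $\mathcal F_k$ be generated by the observations up to time $k$.

**Lemma 1.** We have $\Delta_{k+1}\le CW_k$ and $\mathbb P(\Delta_{k+1}\ge cW_k\mid\mathcal F_k)\ge c$.

*Proof.* Suppose that $\pi\propto e^g\bar\mu_k$ and $\pi'\propto e^{g'}\bar\mu_k$ with $|g|,|g'|\le C$. Then $\|\pi-\pi'\|$ is bounded above and below by constant multiples of

$$
\iint\big|(g-g')(\theta)-(g-g')(\theta')\big|\,d\bar\mu_k\,d\bar\mu_k . \tag{4}
$$

The upper bound follows from (1). For the lower bound, both densities are bounded away from zero. Their difference therefore dominates a multiple of the difference of their logarithms, which is $g-g'$ plus a constant.

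Now $\mu_{k+1}^i\propto e^{g_i}\bar\mu_k$, where

$$
g_i=u_{k+1,i}+\sum_{t\le k}\sum_j\Big([A^{k+1-t}]_{ij}-\frac1n\Big)u_{tj}.
$$

Since $\tau<\infty$, these functions are uniformly bounded and uniformly Lipschitz. Thus $\Delta_{k+1}\le CW_k$.

Fix $j$ and replace $S_{k+1}^j$ by an independent copy $S'$. The other agents' beliefs at time $k+1$ do not change. Up to a constant, $g_j$ changes by $\langle\xi,\theta^j\rangle$, where $\xi=\phi^j(S')-\phi^j(S_{k+1}^j)$. The map $v\mapsto\mathbb E|\langle\xi,v\rangle|$ is a norm on $\mathbb R^{d_j}$. Comparing both versions of $\mu_{k+1}^j$ with another agent's belief and using (4), we get

$$
2\,\mathbb E[\Delta_{k+1}\mid\mathcal F_k]\ge c\iint|\theta^j-\theta'^j|\,d\bar\mu_k\,d\bar\mu_k .
$$

Summing over $j$ gives $\mathbb E[\Delta_{k+1}\mid\mathcal F_k]\ge cW_k$. Together with $\Delta_{k+1}\le CW_k$, this proves the second claim. ∎

Lemma 1 shows that the rate in Theorem 1 is sharp. In Example 1 with $q\ge2$, we have $\mathcal R_k=O(k^{-1/2})$, and the density of $\bar\mu_k$ is proportional to $e^{\langle x,v\rangle}$ with $\mathbb E|x|\le\sqrt k$. This density is at most $C(1+|x|)^{(q-1)/2}$, so $W_k\ge c(1+|x|)^{-1/2}$. Jensen's inequality gives $\mathbb E\Delta_{k+1}\ge ck^{-1/4}$.

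**Lemma 2.** Let $\delta=1/(5\beta)$. For large $k$ and all $|y|\le\sqrt k\log k$, we have $|\Lambda_k(y)-h(y)|\le k^{1/2-\delta}$. Moreover, $\nu_{k,y}$ gives mass at least $1-1/k$ to the $k^{-\delta}$-neighborhood of $\Theta^*(y,k^{1/2-\delta})$.

*Proof.* Integrate over $B(a,1/k)$, where $a\in\Theta^*$ attains $h(y)$. Assumption 4(a) gives $\Lambda_k(y)\ge h(y)-C_1\log k$. Hence the set

$$
\Gamma=\{\theta\in\Theta:\langle y,\theta\rangle-k\gamma(\theta)\ge h(y)-(C_1+1)\log k\}
$$

has mass at least $1-1/k$. On $\Gamma$ we have $\gamma\le Ck^{-1/2}\log k$. By Assumption 4(b), each $\theta\in\Gamma$ is within $k^{-2\delta}$ of some $a'\in\Theta^*$, so $|\langle y,\theta-a'\rangle|\le k^{1/2-2\delta}\log k$.

Since $\gamma\ge0$ on $\Theta$, it follows that $a'\in\Theta^*(y,k^{1/2-\delta})$. It also follows that $\langle y,\theta\rangle-k\gamma(\theta)\le h(y)+k^{1/2-\delta}$ on $\Gamma$, and hence on $\Theta$. This bounds $\Lambda_k$ from above. ∎

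The next estimates are standard; compare [15]. We include a proof because the steps may have any bounded distribution.

**Lemma 3.** (a) For each $b>0$, we have $\mathbb P(|Y_k-y|\le b)\le C_bk^{-d/2}e^{-c|y|^2/k}$ for all $k\ge1$ and all $y$.

(b) For each $R>0$, there are $b,c>0$ such that $\mathbb P(|Y_k-y|\le b)\ge ck^{-d/2}$ for large $k$ and all $|y|\le R\sqrt k$.

*Proof.* On a ball around the origin, the characteristic function of $Y_1$ has modulus at most $e^{-c|\omega|^2}$. Choose a Schwartz probability density $\kappa$, positive on $B(0,1)$, whose Fourier transform is supported in that ball. Let $\varphi$ be the centered Gaussian density with the covariance of $Y_1$. Fourier inversion and dominated convergence give

$$
\sup_y\big|k^{d/2}\,\mathbb E\kappa(y-Y_k)-\varphi(y/\sqrt k)\big|\to0. \tag{5}
$$

In particular, every unit ball has probability at most $Ck^{-d/2}$.

For (a), the case $k=1$ follows from boundedness. For $k\ge2$, split the walk into two independent halves. If $|Y_k-y|\le b$, one half has norm at least $(|y|-b)/2$. Apply Hoeffding's inequality to that half and the unit-ball bound to the other.

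For (b), the unit-ball bound and the decay of $\kappa$ show that the event $|Y_k-y|>b$ contributes at most $\eta_bk^{-d/2}$ to $\mathbb E\kappa(y-Y_k)$, where $\eta_b\to0$ as $b\to\infty$. Choose $b$ with $\eta_b<\frac12\min_{B(0,R)}\varphi$, and use (5) and the boundedness of $\kappa$. ∎

Both directions of Theorem 2 rest on the following lemma.

**Lemma 4.** Let finite convex functions $H_l$ on $\mathbb R^d$ converge pointwise to a finite function $H$. Let $p$ lie in the relative interior of $G=\partial H(x)$, and let $E=\operatorname{span}(G-p)\ne\{0\}$. For each $\epsilon>0$ there is $\rho\in(0,1]$ such that, for all large $l$ and all $z\in E^\perp$ with $|z|\le\rho$,

$$
\partial H_l(x+z+e)\cap B(p,\epsilon)\ne\emptyset\quad\text{for some }e\in E\text{ with }|e|\le1 .
$$

*Proof.* After a translation and subtraction of a linear function, assume $x=p=0$. Then $G\subset E$ and $H(e)\ge H(0)+c|e|$ on $E$.

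The convergence is locally uniform, and subdifferentials are upper semicontinuous jointly in the function and the point [16, Theorems 10.8 and 24.5]. So there is $r\in(0,1]$ such that $\partial H_l(y)\subset G+B(0,\epsilon)$ for $|y|\le2r$ and large $l$.

Take $\rho\le r$ small. For large $l$, we have $H_l(z+e)>H_l(z)$ whenever $|z|\le\rho$, $e\in E$ and $|e|=r$. Thus $H_l$ attains its minimum over $z+E$ at a point $z+e$ with $|e|<r$. At that point it has a subgradient $p'\in E^\perp$. Since $p'$ is within $\epsilon$ of $G\subset E$, we get $|p'|\le\epsilon$. ∎

We also use a classical theorem [17], [18]. For a finite convex function on $\mathbb R^d$, the set where its subdifferential has dimension at least three has Hausdorff dimension at most $d-3$. That set is empty if $d<3$. In case (a) of Theorem 2, this bound applies to the whole set

$$
\Sigma=\{y:\partial h(y)\text{ is not a point}\}.
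$$

Let $\mathcal H$ be the closure, under locally uniform convergence, of the functions $h(x+\cdot)-h(x)$, $x\in\mathbb R^d$. It is compact by the Arzelà–Ascoli theorem. The face condition passes to this closure.

**Lemma 5.** In case (a), no $H\in\mathcal H$ has $\dim\partial H(0)\in\{1,2\}$.

*Proof.* Suppose that $H=\lim_l\,[h(x_l+\cdot)-h(x_l)]$ and that $G=\partial H(0)$ has dimension $m\in\{1,2\}$. Since $H\le h$ and $H(0)=0$, we have $G\subset K$. A relative interior point $p$ of $G$ is not extreme in $K$, so $p\notin\Theta$ by (3).

Apply Lemma 4 with $\epsilon<\operatorname{dist}(p,\Theta)$, and fix a large $l$. For every small $z\in E^\perp$, some face $\partial h(x_l+z+e)$ contains a point outside $\Theta$. By (3), this face is not a single point. Thus the projection of $\Sigma$ onto $E^\perp$ contains a ball of dimension $d-m\ge d-2$. This contradicts the bound on $\Sigma$. ∎

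**Lemma 6.** In case (a), for every $\epsilon>0$ there is $C$ such that

$$
\operatorname{vol}\big(N_\epsilon(r)\cap B(0,R)\big)\le Cr^3R^{d-3}\qquad\text{for all }r,R>0 .
$$

*Proof.* If $K$ is a point, the set is empty. Otherwise $d\ge3$. Let $\chi$ be the standard Gaussian density and put $g=h*\chi$. Write $\sigma_3(M)$ for the third elementary symmetric function of the eigenvalues of $M$. We claim that, for some $r_0,c>0$,

$$
\sigma_3(\nabla^2g)\ge c\quad\text{on }N_\epsilon(r_0). \tag{6}
$$

If not, there are $x_l\in N_\epsilon(1/l)$ with $\sigma_3(\nabla^2g(x_l))\to0$. Pass to a subsequence along which $h(x_l+\cdot)-h(x_l)\to H\in\mathcal H$. By dominated convergence, the positive semidefinite matrix $M=\nabla^2(H*\chi)(0)$ satisfies $\sigma_3(M)=0$.

Every $a\in\Theta^*(x_l,1/l)$ satisfies $h(x_l+y)-h(x_l)\ge\langle y,a\rangle-1/l$ for all $y$. Hence $\partial H(0)$ contains two points at distance at least $\epsilon$. By Lemma 5, its dimension is at least three.

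If $\langle v,Mv\rangle=0$, then the nonnegative measure $\partial_v^2H$ vanishes, because $\chi>0$. So $H$ is affine on lines parallel to $v$, and $\langle\cdot,v\rangle$ is constant on $\partial H(0)$. It follows that $M$ has rank at least three. This contradicts $\sigma_3(M)=0$ and proves (6).

We now use the change of variables behind the Steiner formula for convex functions [19]. The map $x\mapsto x+R\nabla g(x)$ is injective because $g$ is convex. It sends $B(0,R)$ into $B(0,CR)$ because $\nabla g\in K$. Its Jacobian is $\det(I+R\nabla^2g)\ge R^3\sigma_3(\nabla^2g)$. Therefore

$$
\int_{B(0,R)}\sigma_3(\nabla^2g)\,dx\le CR^{d-3}.
$$

With (6), this proves the lemma for $r=r_0$ and every $R$. The general case follows from $N_\epsilon(r)=(r/r_0)N_\epsilon(r_0)$. ∎

*Proof of Theorem 2.* (a) Fix $\epsilon>0$. If $y\in N_\epsilon(r)$, then any $y'$ lies in $N_\epsilon(r+|y-y'|\operatorname{diam}K)$. So, for $r,R\ge1$, the grid cubes of diameter one that meet $N_\epsilon(r)\cap B(0,R)$ lie in $N_\epsilon(Cr)\cap B(0,2R)$. Lemmas 3(a) and 6 give

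$$
\mathbb P\big(Y_k\in N_\epsilon(r)\cap B(0,R)\big)\le Ck^{-d/2}r^3R^{d-3}. \tag{7}
$$

Let $L$ run through the powers of two, and put $r=(2L)^{1/2-\delta}$. By Hoeffding's inequality and Borel–Cantelli, almost surely for large $L$,

$$
|Y_k|\le\sqrt L\log L,\qquad |Y_k-Y_{k'}|\le r\log L
$$

for all $k,k'\in[L,2L]$ with $|k-k'|\le\lceil r^2\rceil$.

Place a grid of spacing $\lceil r^2\rceil$ in $[L,2L]$. A visit to $N_\epsilon(r)$ during this interval then forces a visit to $N_\epsilon(Cr\log L)\cap B(0,\sqrt L\log L)$ at a grid time. By (7), the latter event has probability at most

$$
C\frac L{r^2}\,L^{-d/2}(r\log L)^3(\sqrt L\log L)^{d-3}\le CL^{-\delta}(\log L)^d .
$$

These bounds are summable. Thus, almost surely, $Y_k\notin N_\epsilon(k^{1/2-\delta})$ for large $k$. Lemma 2 then gives $W_k\le\epsilon+2k^{-\delta}+C/k$. As $\epsilon$ was arbitrary, $W_k\to0$, and Lemma 1 gives $\Delta_k\to0$.

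(b) Let $G=\partial h(x)$ have dimension $m\in\{1,2\}$, and take $p$ in its relative interior. By (3), $\epsilon_0=\frac12\operatorname{dist}(p,\Theta)$ is positive. By Lemma 2, the convex functions $k^{-1/2}\Lambda_k(\sqrt k\,\cdot)$ converge pointwise to $h$. Apply Lemma 4 to them with $\epsilon_0$. For large $k$ and each $z\in E^\perp$ with $|z|\le\rho\sqrt k$, we obtain a point

$$
y_{k,z}=\sqrt k\,x+z+e,\qquad e\in E,\quad|e|\le\sqrt k,
$$

such that the mean of $\nu_{k,y_{k,z}}$ is at distance at least $\epsilon_0$ from $\Theta$. By Jensen's inequality, this measure has spread at least $\epsilon_0$.

Take $b$ from Lemma 3(b) with $R=|x|+2$. Moving $y$ by at most $b$ changes the density of $\nu_{k,y}$ by a bounded factor. Hence $W(\nu_{k,y})\ge\epsilon_1$ on $B(y_{k,z},b)$, for a constant $\epsilon_1>0$.

Restrict $z$ to a cubic lattice of spacing $3b$ in $E^\perp$, and let $U_k$ be the union of the corresponding balls. They are disjoint, and there are at least $ck^{(d-m)/2}$ of them. So the event $V_k=\{Y_k\in U_k\}$ satisfies

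$$
\mathbb P(V_k)\ge ck^{-m/2}. \tag{8}
$$

The centers project to distinct points of a translated lattice in $E^\perp$. Summing the bound of Lemma 3(a) over that lattice gives

$$
\sup_y\mathbb P(y+Y_t\in U_k)\le Ct^{-d/2}\,t^{(d-m)/2}=Ct^{-m/2}\qquad(t\ge1),
$$

uniformly in $k$. By the Markov property, $\mathbb P(V_k\cap V_{k+t})\le Ct^{-m/2}\,\mathbb P(V_k)$.

Let $Z_L$ count the events $V_k$ that occur up to time $L$. Since $m\le2$, inequality (8) gives $\mathbb EZ_L\to\infty$. For large $L$ it also gives

$$
\mathbb EZ_L^2\le\mathbb EZ_L\Big(1+C\sum_{t\le L}t^{-m/2}\Big)\le C(\mathbb EZ_L)^2 .
$$

When $\mathbb EZ_L\to\infty$, the Kochen–Stone lemma [20] states that $\mathbb P(V_k\text{ infinitely often})\ge\limsup_L(\mathbb EZ_L)^2/\mathbb EZ_L^2$. So the event that $W_k\ge\epsilon_1$ infinitely often has positive probability.

This event is invariant under finite permutations of the rounds, since $W_k$ depends only on $k$ and $Y_k$. By the Hewitt–Savage law, it has probability one. Lemma 1 and the conditional Borel–Cantelli lemma now give $\Delta_k\ge c\epsilon_1$ infinitely often. Lemma 1 and (8) give the stated probability bound.

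(c) By the central limit theorem and the Hewitt–Savage law, $Y_k/\sqrt k$ almost surely visits every rational ball infinitely often. For distinct $a,a'\in\Theta^*$, strict convexity gives $\langle\nabla\gamma(a),a'-a\rangle<0$. Therefore

$$
\partial h(\nabla\gamma(a))=\{a\}. \tag{9}
$$

Choose times along which $Y_k/\sqrt k\to\nabla\gamma(a)$. By (9), the sets $\Theta^*(Y_k,k^{1/2-\delta})$ shrink to $a$. By Lemma 2, $\bar\mu_k$ converges to the point mass at $a$. So does every $\mu_k^i$, because $\mu_k^i\le\alpha^{-2\tau}\bar\mu_k$. ∎

*Proof of Corollary 1.* The map $\nabla h:\mathbb R^d\setminus\Sigma\to\Theta^*$ is continuous. Let $D$ be the closed unit ball of $\mathbb R$ or $\mathbb R^2$, and let $\omega:\partial D\to\Theta^*$ be continuous. Let $\Omega$ be the harmonic extension of $\nabla\gamma\circ\omega$. By (9), $\Omega(\partial D)$ avoids $\Sigma$.

Consider the vectors $v$ for which $x\mapsto\Omega(x)+(1-|x|^2)v$ meets $\Sigma$. They form a locally Lipschitz image of $\operatorname{int}D\times\Sigma$, which has dimension at most $d-1$. Choose any other $v$ and compose with $\nabla h$. By (9), this extends $\omega$ continuously to $D$. Thus $\Theta^*$ is path connected and simply connected.

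The class $\mathcal H$ is closed under $H\mapsto H(x+\cdot)-H(x)$. If $H$ is the support function of a compact convex set, then $H(tx+\cdot)-H(tx)$ converges, as $t\to\infty$, to the support function of its face exposed by $x$. By Lemma 5, every set obtained from $K$ by repeatedly taking exposed faces therefore has dimension zero or at least three.

If $K$ is not a point, choose such a set of least positive dimension. All its proper exposed faces are points, so its relative boundary consists of extreme points of $K$. By (3), $\Theta^*$ contains this boundary, which is a topological sphere of dimension at least two. Finally, $\mathbb S^2$ is uncountable and, by the Borsuk–Ulam theorem, does not embed in $\mathbb R^2$. ∎

The statements about $W_k$ did not use the network and remain valid for $n=1$. Thus, under Assumptions 1, 3 and 4, the spread of an ordinary misspecified posterior tends to zero almost surely exactly when $K$ has no exposed face of dimension one or two.

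## VI. Conclusions

With finitely many hypotheses, agents who average geometrically agree almost surely only when they identify a single best model. With a continuum, agreement and identification separate, and the faces of the convex hull of the optimal set decide which occurs. Agreement in mean square needs much less: bounded likelihood ratios and a uniform law of large numbers suffice.

The face criterion was proved for bounded, finite-dimensional sufficient statistics. Extending our argument to Gaussian observations would require control of the dependence on $\epsilon$ in Lemma 6, whose constant comes from compactness. We also do not know what replaces the criterion in infinite dimensions or under arithmetic averaging.
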